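# AddGen: The Memory Cost of Token Generation with an Additive Cache

Claude

*Autonomous unpublished manuscript*

**Abstract.** SubGen approximates attention over $n$ tokens in memory about $m\,e^{2\delta r}$ when the keys form $m$ clusters of diameter $\delta$ and the queries have norm at most $r$. It does so by clustering the keys adaptively. We show that the same memory is unattainable when the state is a sum of per-token features, as in linear attention, and more generally when tokens can be deleted. We also give a matching additive algorithm, AddGen. With sufficiently many clusters, the optimal memory in both models is $m\exp(\Theta((\delta r)^{2/3}\log^{1/3}n))$, up to factors polynomial in the dimension and $\log n$. On longer contexts the optimal exponent of $m$ is a step function. If $\delta r$ is constant, $\ln n=(\ln m)^\gamma$ with $\gamma>1$, and $\gamma+1$ is not a power of two, the optimal memory is $m^{\lfloor\log_2(\gamma+1)\rfloor\pm o(1)}$, while SubGen uses $m^{1+o(1)}$.

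## 1 Introduction

A transformer decoder consults all earlier keys and values to produce a token, so its key-value (KV) cache grows with the context. Two families of methods avoid this growth. Cache compression inspects the tokens and decides which to keep. Linear attention [2, 3] adds a feature vector of each token to a running sum. Such a sum can be computed in parallel and in any order, and a token can be removed by subtraction.

SubGen, due to Zandieh, Han, Mirrokni and Karbasi [1], belongs to the first family. Its memory is linear in the number of key clusters and nearly independent of the context length, wherever the clusters lie. What it records about a new key depends on the centers it has already chosen. This paper asks whether that dependence can be removed:

> *How much memory does SubGen's guarantee require if the cache must be a sum over tokens, or must allow tokens to be deleted?*

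### 1.1 Related Work

Haris and Onak [4] proved linear memory lower bounds for attention over unstructured keys. Kochetkova et al. [5] used discrepancy to compress keys of bounded norm, and Chen et al. [6] and Liberty et al. [7] obtained nearly tight bounds in that setting. Arora et al. [8] bounded the state size that recurrent models need for recall. These lower bounds also apply to adaptive caches, so on clusterable keys they cannot exceed SubGen's memory.

For streams with deletions, Khanna et al. [9] proved polynomial lower bounds for estimating the diameter in general metrics. Padaki et al. [10] showed that a $c$-approximation to the diameter of $N$ Euclidean points needs $N^{\tilde\Omega(1/c^2)}$ space. A bound of this size would not separate a cache from SubGen. A key can outweigh $N$ others only from distance about $\ln N/r$, and for $c=\ln N/(\delta r)\ge1$ we have $N^{1/c^2}\le e^{\delta r}$.

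The closest work in technique is that of Giliberti and Hajiaghayi [11], who prove a diameter lower bound by treating the conditional entropy of the memory as a submodular set function. We take this potential from them. Our contribution on the lower bound side is the recursion of Sections 2.1 and 2.2, which makes the number of clusters multiply across scales.

Our algorithm combines known components: the hash of Datar et al. [12], hashing-based kernel estimation [13], sampling within geometric buckets [14], and invertible lookup tables [15]. As in [1], the numerator is estimated by sampling according to value norms.

### 1.2 Additive Streaming Attention Problem

A *context* consists of tokens $(i,\mathbf k_i,\mathbf v_i)$, one for each position $i\in[n]$. The keys and values lie in $\mathbb R^d$ and form the rows of $\mathbf K$ and $\mathbf V$. The keys are *$(m,\delta)$-clusterable* if they can be partitioned into at most $m$ sets of Euclidean diameter at most $\delta$. For each such context and each query with $\|\mathbf q\|_2\le r$, a cache must output, with probability at least $0.99$, a vector $\mathbf z$ satisfying

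$$\|\mathbf z-\mathrm{softmax}(\mathbf K\mathbf q)^\top\mathbf V\|_2\le\varepsilon\,\|\mathrm{softmax}(\mathbf K\mathbf q)\|_2\,\|\mathbf V\|_{op}.\tag{1}$$

Write $\rho=\delta r$, and let $\tilde O$ hide powers of $\log n$. SubGen achieves (1) in memory $\tilde O(d\varepsilon^{-2}(me^{2\rho}+d))$ [1, Theorem 1].

**Definition 1 (Additive and editable caches).** An *additive cache* with $s$ bits stores $\sum_i\phi(i,\mathbf k_i,\mathbf v_i)$, where $\phi$ maps into an abelian group of order at most $2^s$. The feature map $\phi$ and the readout are arbitrary.

An *editable cache* with $s$ bits processes insertions of tokens and deletions of previously inserted tokens, and retains $s$ bits between operations. A deleted token is presented again in full. The cache must satisfy (1) whenever the surviving tokens form a context with $(m,\delta)$-clusterable keys. Nothing is promised about intermediate sets of tokens.

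In both models random bits are free, like model weights, and running time is unrestricted. Linear attention with fixed-point accumulators is additive. Every additive cache is editable, even if it was designed only for insertion-only clusterable streams.

Throughout, $n$ is large, $2\le m\le n$, $d\le n$, $1\le\rho\le\ln n$, and $0<\varepsilon\le1/5$. The coordinates of $r\mathbf k_i$ and $\mathbf v_i$ are integer multiples of $n^{-4}$ of magnitude at most $n^4$.

### 1.3 Overview of Contributions

Theorem 1 is a lower bound for editable caches, and Theorem 2 constructs additive caches. They match in two regimes, stated precisely in Corollaries 1 and 2. The table assumes $d\ge\log_2n$ and omits factors polynomial in $d$, $1/\varepsilon$ and $\log n$.

| Regime | SubGen | Optimal additive or editable cache |
|---|---|---|
| Many clusters | $me^{2\rho}$ | $m\exp(\Theta(\rho^{2/3}\ln^{1/3}n))$ |
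| $\rho$ constant, $\ln n=(\ln m)^\gamma$ | $m$ | $m^{\lfloor\log_2(\gamma+1)\rfloor\pm o(1)}$ |

For $\rho=\theta\ln n$, the first row compares $mn^{2\theta}$ with $mn^{\Theta(\theta^{2/3})}$, a polynomial gap for every sufficiently small constant $\theta$. In the second row the exponent is $1$ for $1<\gamma<3$, is $2$ for $3<\gamma<7$, is $3$ for $7<\gamma<15$, and so on. Thus no fixed polynomial in SubGen's memory suffices.

The lower bound alternates two operations. *Stretching* shows that a cluster with many short edges occupies, up to a constant, as much memory as a much wider set of lower dimension. *Splitting* places many separated clusters inside that wider set and adds up their costs. Each round multiplies the lower bound by the number of clusters placed, while the number of clusters in the hard input grows only additively. A round roughly squares $\log n$, which produces the thresholds $3,7,15,\dots$. The algorithm reverses this process, one layer of hashing per round.

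## 2 Memory Lower Bound

We first prove the two operations for abstract set functions. We then construct the hard clusters and apply the operations to the entropy of a cache.

### 2.1 Invariant Potentials

**Definition 2 (Potential).** A *potential* on a finite abelian group $Y$ is a monotone, submodular, translation-invariant function $F:2^Y\to\mathbb R_{\ge0}$ with $F(\emptyset)=0$.

We write $F(A\mid B)=F(A\cup B)-F(B)$ and omit braces around singletons. Sums of sets are Minkowski sums, and the empty sum is $\{0\}$.

**Lemma 1 (Stretching).** *Let $F$ be a potential on $Y$, let $g_1,\dots,g_p\in Y$, and let $\ell_1,\dots,\ell_p$ be positive integers. Let $J\subseteq[p]$ contain each $i$ independently with probability $1/\ell_i$. Then*

$$F\Big(\sum_{i\in[p]}\{0,g_i\}\Big)\ \ge\ \mathbb E\,F\Big(\sum_{i\in J}\{0,g_i,2g_i,\dots,\ell_ig_i\}\Big).$$

*Proof.* Fix $A\subseteq Y$ and $g\in Y$, and put $A_\ell=A+\{0,g,\dots,\ell g\}$. For $\ell\ge1$, the union of $A_\ell$ and $A_\ell+g$ is $A_{\ell+1}$, and their intersection contains $A_{\ell-1}+g$. Hence $F(A_{\ell+1})+F(A_{\ell-1})\le2F(A_\ell)$. This concavity gives

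$$F(A_1)\ge(1-1/\ell)F(A_0)+(1/\ell)F(A_\ell).$$

Apply this inequality to $g_1,\dots,g_p$ in turn, each time taking $A$ to be the sum of the other current summands. ∎

**Lemma 2 (Splitting).** *Let $F$ be a potential on $Y$, let $Y'$ be a subgroup, and let $Q\subseteq Y'$ and $y_1,\dots,y_P\in Y$. Draw $z_1,\dots,z_P$ independently and uniformly from $Y'$, and define*

$$C_a=\bigcup_{a'<a}(y_{a'}+z_{a'}+Q),\qquad F_a(S)=\mathbb E\,F(y_a+S\mid C_a).$$

*Then each $F_a$ is a potential on $Y'$, and $F\big(\bigcup_a(y_a+Y')\big)\ge\sum_{a=1}^PF_a(Q)$. Moreover,*

$$F_a(x\mid S)=\mathbb E\,F\big(y_a+x\mid(y_a+S)\cup C_a\big).\tag{2}$$

*Proof.* Conditioning and averaging preserve monotonicity and submodularity, and $F_a(\emptyset)=0$. For $z\in Y'$, the set $C_a-z$ has the same distribution as $C_a$, so $F_a(S+z)=F_a(S)$. Equation (2) follows from the definition. Finally,

$$F\Big(\bigcup_a(y_a+Y')\Big)\ge F(C_{P+1})=\sum_aF(y_a+z_a+Q\mid C_a).$$

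Since $z_a$ is independent of $C_a$, the $a$-th term has expectation $\mathbb E\,F_a(z_a+Q)=F_a(Q)$. ∎

### 2.2 Hard Clusters

Fix integers $t\ge1$ and $P\ge\max(2,t)$. Set

$$b=2\lceil8\ln P\rceil,\qquad\kappa=\frac{\delta}{8\sqrt b},\qquad\beta=\text{the least power of two that is at least }\max\Big(2,\frac{96tb}{\rho}\Big).\tag{3}$$

Starting from $L_0=1$ and $D_0=0$, define for $1\le j\le t-1$

$$L_j=(\beta L_{j-1})^2,\qquad D_j=bL_j+2L_{j-1}D_{j-1}.$$

By induction, $L_j=\beta^{2^{j+1}-2}$ and $D_j\le2bL_j$.

**Keys.** Let $Y_j=(\frac1{2L_j}\mathbb Z/\mathbb Z)^{D_j}$, so that $Y_0$ is trivial. Embed $Y_j$ as a product of circles:

$$\iota(y)=\kappa\,(\cos2\pi y_i,\ \sin2\pi y_i)_{i\in[D_j]}.$$

Translations of $Y_j$ preserve embedded distances. Call a subset *small* if its image has diameter at most $0.9\delta$.

**Clusters.** Let $Q_0=\{0\}$. For $j\ge1$, let $Q_j=\sum_g\{0,g\}$, where $g$ ranges over the following $D_j$ elements of $Y_j$.

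- *Block generators.* Divide the first $bL_j$ coordinates into $b$ blocks of size $L_j$. For each block and each row $\mathbf h$ of a $\pm1$ Hadamard matrix of order $L_j$, take $\mathbf h/(2L_j)$ supported on that block.
- *Axis generators.* For each of the remaining $2L_{j-1}D_{j-1}$ coordinates $i$, take $\mathbf e_i/(2L_{j-1})$.

Then $|Q_j|\le2^{D_j}$. As real vectors the generators are orthogonal, and their squared norms sum to $b/4+D_{j-1}/(2L_{j-1})\le5b/4$. The map $\iota$ is $2\pi\kappa$-Lipschitz, so $\iota(Q_j)$ has diameter at most $\pi\kappa\sqrt{5b}<0.9\delta$. Thus $Q_j$ is small.

**Queries.** For $x\in Y_j$ and $\alpha\in\mathbb R_{\ge0}^{D_j}$, the query $\mathbf q_{\alpha,x}=(\alpha_i\cos2\pi x_i,\ \alpha_i\sin2\pi x_i)_i$ has norm $\|\alpha\|_2$. Under this query, the attention weight of $\iota(y)$ divided by that of $\iota(x)$ is

$$W_\alpha(x-y)=\exp\Big(-\kappa\sum_i\alpha_i\big(1-\cos2\pi(x_i-y_i)\big)\Big).$$

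Note that $W_\alpha\le1$ and $W_{\alpha+\alpha'}=W_\alpha W_{\alpha'}$.

**Definition 3 (Exposed pair).** A pair $(x,S)$ with $x\in Y_j$ and $S\subseteq Y_j$ is *$j$-exposed* if:

- $S$ is a union of at most $jK$ small sets with $K=P$, each with at most $2^{D_j}$ points.
- Some $\alpha\ge0$ with $\|\alpha\|_2\le jr/t$ satisfies $\sum_{y\in S}W_\alpha(x-y)\le j/(40t)$.

This property is invariant under translation, and it implies $x\notin S$.

**Lemma 3 (Cost of one cluster).** *Let $0\le j\le t-1$. Let $F$ be a potential on $Y_j$ with $F(x\mid S)\ge1/2$ for every $j$-exposed pair. Then $F(Q_j)\ge\frac12(P/4)^j$.*

*Proof.* We use induction on $j$. For $j=0$, the pair $(0,\emptyset)$ is exposed. Now let $j\ge1$.

**Step 1: Stretching.** Apply Lemma 1 with length $L_j$ for block generators and length $2L_{j-1}$ for axis generators.

Call a block *active* if one of its generators is selected. Blocks are active independently with probability $1-(1-1/L_j)^{L_j}>1/2$. So at least $b/2$ blocks are active with probability at least $1/2$.

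The number of selected axis generators is binomial with integer mean $D_{j-1}$. An integer mean of a binomial distribution is also a median [16]. So at least $D_{j-1}$ axis generators are selected with probability at least $1/2$.

These two events are independent. It therefore suffices to show that, when both hold, the stretched set has potential at least $P\cdot\frac12(P/4)^{j-1}$.

**Step 2: Separated copies.** Choose $D_{j-1}$ of the selected axis generators. They generate a subgroup $Y'$, which is a copy of $Y_{j-1}$ on their coordinates. Let $Q'\subseteq Y'$ be the copy of $Q_{j-1}$.

Multiplying a block generator by $L_j$ gives, modulo $1$, the vector equal to $1/2$ throughout its block. Choose $b/2$ active blocks, and choose $P$ binary words of length $b/2$ with pairwise Hamming distance at least $b/8$. Such words can be picked greedily: by Hoeffding's inequality, each word excludes at most a fraction $e^{-b/16}\le1/P$ of the candidates.

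Let $y_a$ equal $1/2$ on the blocks indicated by the $a$-th word, and $0$ elsewhere. The stretched set contains $\bigcup_a(y_a+Y')$. By Lemma 2, its potential is at least $\sum_aF_a(Q')$.

**Step 3: The inductive hypothesis applies to $F_a$.** Let $(x,S)$ be $(j-1)$-exposed in $Y'$, with weights $\alpha$ extended by zero to all $D_j$ coordinates. By (2), it suffices to show that $(y_a+x,(y_a+S)\cup C_a)$ is $j$-exposed for every outcome of $C_a$.

The set $C_a$ adds fewer than $P$ small sets of at most $2^{D_{j-1}}$ points each, so the first condition holds.

For the second, let $\alpha'$ equal $r/(t\sqrt{bL_j})$ on the block coordinates and $0$ elsewhere. Then $\|\alpha'\|_2=r/t$. Each $y\in C_a$ differs from $y_a+x$ by $1/2$ in at least $bL_j/8$ block coordinates. By (3),

$$-\ln W_{\alpha'}(y_a+x-y)\ \ge\ \frac{2\kappa r}{t\sqrt{bL_j}}\cdot\frac{bL_j}8\ =\ \frac{\rho\beta L_{j-1}}{32t}\ \ge\ 3bL_{j-1}\ \ge\ D_{j-1}+b.$$

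Summing over $C_a$ gives total weight at most $Pe^{-b}\le P^{-15}\le1/(40t)$. Hence $\alpha+\alpha'$ satisfies the second condition.

By induction, $F_a(Q')\ge\frac12(P/4)^{j-1}$ for each $a$, which is the bound required in Step 1. ∎

### 2.3 Editable Caches: Main Theorem

It remains to show that a correct cache gives a potential that satisfies the hypothesis of Lemma 3.

**Theorem 1 (Memory of editable caches).** *Let $t\ge1$ and $P\ge\max(2,t)$ be integers. Define $b$ and $\beta$ by (3), and put $D=2b\beta^{2^t-2}$. Suppose that*

- $m\ge2tP$,
- $n\ge m\,2^{6D}$,
- $d\ge\log_2n$.

*Then every editable cache, and hence every additive cache, uses*

$$s\ \ge\ \frac m6\Big(\frac P4\Big)^{t-1}$$

*bits. Correctness is needed only on histories of at most $n+2mD^D$ operations.*

*Proof.* Let $m'=\lfloor m/2\rfloor$, $Q=Q_{t-1}$ and $X=(\frac1{m'}\mathbb Z/\mathbb Z)\times Y_{t-1}$. We call the $m'$ cosets of $Y_{t-1}$ *fibers*. Since $D=2bL_{t-1}$, we have $D_{t-1}\le D$, $D\ge2b\ge24$ and $|X|\le mD^D$.

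Assign to $(x_0,y)\in X$ the key

$$\Big(\frac{n^4}r\cos2\pi x_0,\ \frac{n^4}r\sin2\pi x_0,\ \iota(y)\Big).$$

It has at most $2D+2\le\log_2n$ coordinates, and we pad it with zeros. Write $\mathbf k(x)$ for the key of $x\in X$ rounded to the allowed precision. Rounding moves a key by at most $n^{-3}/r$.

Call a pair $(x,S)$ in $X$ *retrievable* if both of the following hold.

- Within the fiber of $x$, the pair is $(t-1)$-exposed.
- Within every other fiber, $S$ is contained in a translate of $Q$.

This property is invariant under translation.

**Positions.** Since $|Q-Q|\le3^D$, greedy coloring gives a map $\chi:Y_{t-1}\to[3^D]$ that is injective on each translate of $Q$. Let $\psi:Y_{t-1}\to[2^{4D}]$ be uniformly random, and put $\sigma(x_0,y)=(x_0,\chi(y),\psi(y))$. There are at most $n/2$ such triples, and we identify them with positions in the first half of the context.

For a retrievable pair, the fiber of $x$ contains at most $P^22^D\le2^{3D/2}$ points of $S\cup\{x\}$. In the other fibers, $\chi$ prevents collisions. So $\sigma$ is injective on $S\cup\{x\}$ except with probability $2^{-D}<0.01$.

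**The potential.** Draw $w\in\{0,1\}^X$ uniformly. For each $y\in X$, in a fixed order, insert the token $(\sigma(y),\,w_y\mathbf k(y),\,\mathbf 0)$. Let $\mathsf M$ be the resulting state. All entropies below are in bits and are conditioned on $\sigma$ and on the random bits of the cache. Define

$$f(S)=H(\mathsf M\mid w_{X\setminus S}),\qquad F(S)=\frac1{|X|}\sum_{z\in X}f(z+S).$$

Then $f(\emptyset)=0$ and $f\le s$. For $x\notin S$, independence of the bits $w_y$ gives

$$f(x\mid S)=I(w_x;\mathsf M\mid w_{X\setminus(S\cup\{x\})})=1-H(w_x\mid\mathsf M,\,w_{X\setminus(S\cup\{x\})}).\tag{4}$$

This quantity is nonnegative and does not increase as $S$ grows. Thus $f$ is monotone and submodular, and $F$ is a potential bounded by $s$.

**Decoding.** Let $(x,S)$ be retrievable, and suppose $\sigma$ is injective on $S\cup\{x\}$. Given $\mathsf M$ and the bits outside $S\cup\{x\}$, continue the history as follows.

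1. Delete the tokens of all points outside $S\cup\{x\}$.
2. Insert $(i,\mathbf 0,\mathbf 0)$ at every unused position $i<n$.
3. Insert the *probe* $(n,\mathbf k(x),\mathbf e_1)$.

The surviving tokens form a context. A small set has diameter at most $\delta$ after rounding. Counting the keys $\mathbf 0$ and $\mathbf k(x)$, there are at most $(m'-1)+(t-1)P+2\le m$ clusters.

Write $x=(x_0,\bar x)$, and let $\alpha$ be the weights that expose $x$ in its fiber. Ask the query

$$\mathbf q=\Big(\frac rt\cos2\pi x_0,\ \frac rt\sin2\pi x_0,\ \mathbf q_{\alpha,\bar x}\Big),$$

whose norm is at most $r$.

Before rounding, a key in another fiber scores below the probe by at least

$$\frac{n^4}t\Big(1-\cos\frac{2\pi}{m'}\Big)\ge\frac{8n^4}{t\,m'^2}\ge n.$$

A zero key scores below the probe by at least $n^4/t\ge n$. Rounding changes each score by at most $n^{-3}$. Relative to the probe, the zero keys and the keys from $S$ therefore have total weight at most

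$$e^{2/n^3}\,(1/40+ne^{-n})<0.1.$$

So the probe receives attention greater than $0.9$ if $w_x=0$. If $w_x=1$, its key occurs twice and it receives attention at most $1/2$.

The probe has the only nonzero value. Hence $\|\mathbf V\|_{op}=1$, and (1) allows error at most $1/5$. Comparing the first output coordinate with $0.7$ recovers $w_x$. Including the event that $\sigma$ is not injective, the error probability is at most $0.02$. By Fano's inequality and (4), $f(x\mid S)\ge1/2$. Averaging over translates gives $F(x\mid S)\ge1/2$ for every retrievable pair.

**Memory.** Apply Lemma 2 to the $m'$ fibers and the set $Q$. If $(x,S)$ is $(t-1)$-exposed, the pair on the right side of (2) is retrievable. So every $F_a$ satisfies the hypothesis of Lemma 3, and

$$s\ge F(X)\ge\sum_{a=1}^{m'}F_a(Q)\ge\frac{m'}2\Big(\frac P4\Big)^{t-1}\ge\frac m6\Big(\frac P4\Big)^{t-1}.$$

Each history used has at most $2|X|+n$ operations. ∎

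The decoder in this proof knows the second half of the context. The bound therefore still holds if the readout is given an exact sliding window of the last $n/2$ tokens for free.

## 3 Matching Additive Algorithm

For a query $\mathbf q$, write $a_i=\exp\langle\mathbf k_i,\mathbf q\rangle$ and $Z=\sum_ia_i$. AddGen estimates $\sum_ia_i\mathbf v_i$ and $Z$ separately. Both estimates come from one primitive, which labels the tokens and samples about equally many from each label. In this section a *sketch* is an additive summary of at most $n$ tokens with distinct positions, and $C$ denotes a sufficiently large absolute constant.

### 3.1 Sampling Data Structure

We begin with a standard form of invertible lookup table [15].

**Lemma 4 (Additive dictionary).** *Suppose each token determines a label and at most $B$ labels occur. Let $\mathcal A$ be a sketch with $s\ge1$ bits. There is a sketch with $\tilde O(Bs)$ bits that, with probability $1-n^{-2}$, lists one entry for each occurring label. The entry holds the number of tokens with that label and the state of $\mathcal A$ on those tokens.*

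*Proof.* Give each label a random fingerprint in $[n^5]$. In each of $\lceil4\log_2n\rceil$ independent rows, hash the labels into $2B$ bins. A bin stores four sums over its tokens: their number $N$, the sum $S_1$ of their fingerprints, the sum $S_2$ of the squared fingerprints, and the sum of their $\mathcal A$-features. Counters modulo $n^{12}$ do not overflow.

With probability at least $1-2n^{-3}$, the occurring labels have distinct fingerprints and each is alone in some bin. By the equality case of Cauchy–Schwarz, a nonempty bin then holds a single label exactly when $NS_2=S_1^2$. Read those bins, and remove duplicates using the fingerprint $S_1/N$. ∎

Taking positions as labels and the encoding of a token as its feature gives a sketch $\mathrm{Exact}(B)$. It recovers any set of at most $B$ tokens from $\tilde O(Bd)$ bits, and so evaluates any sum over them.

> **Algorithm 1: AddGen**
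>
> 1. Estimate $Z$ by nested calls to Stratify with hashed keys as labels, ending in Exact (Lemmas 7 and 8).
> 2. Estimate $\sum_ia_i\mathbf v_i$ by one call to Stratify with rounded value norms as labels, ending in Exact.
> 3. Output the ratio of the two estimates.
>
> **Procedure** $\mathrm{Stratify}(\lambda,B,T,\mathcal A)$, for a labeling $\lambda$
>
> - *Randomness.* Fix independent uniform $U_1,\dots,U_n\in[0,1]$.
> - *State.* Keep a dictionary for $B$ labels. Each entry holds copies $j=0,\dots,\lceil\log_2n\rceil$ of $\mathcal A$. Token $i$ enters copy $j$ if $U_i\le2^{-j}$.
> - *Query.* For a label $c$ with $N_c$ tokens, let $\pi_c=2^{-j}$ be the smallest rate that is at least $\min(1,T/N_c)$. Query copy $j$ and divide its answer by $\pi_c$. Return the sum over labels.

Let $\mathcal S_c$ be the set of tokens in the copy chosen for label $c$. The randomness of $\mathcal A$ is independent of these sets.

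**Lemma 5 (Correctness of Stratify).** *Let $T\ge6\ln n$. With probability $1-n^{-2}$, every $\mathcal S_c$ has at most $4T$ tokens. For a fixed labeling and any fixed vectors $\mathbf x_i$,*

$$\mathbb E\Big\|\sum_c\frac1{\pi_c}\sum_{i\in\mathcal S_c}\mathbf x_i-\sum_i\mathbf x_i\Big\|_2^2\le\frac1T\sum_iN_{\lambda(i)}\|\mathbf x_i\|_2^2.\tag{5}$$

*Proof.* The size of $\mathcal S_c$ is binomial with mean at most $2T$. It exceeds $4T$ with probability at most $e^{-2T/3}\le n^{-4}$, and there are at most $n$ labels. For (5), the tokens contribute independently and without bias. Token $i$ contributes variance $(1/\pi_{\lambda(i)}-1)\|\mathbf x_i\|_2^2\le N_{\lambda(i)}\|\mathbf x_i\|_2^2/T$. ∎

### 3.2 Partition Function Data Structure

We label keys with the hash of [12]:

$$\lambda(\mathbf k)=\lfloor(\mathbf A\mathbf k+\boldsymbol\xi)/\Delta\rfloor\in\mathbb Z^u.$$

Here $\mathbf A\in\mathbb R^{u\times d}$ has independent standard Gaussian entries and $\boldsymbol\xi$ is uniform in $[0,\Delta)^u$. The exponent $2/3$ in our upper bound comes from counting the grid cells that a cluster meets.

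**Lemma 6 (Hashing clusterable keys).** *Consider at most $e^\ell$ keys that are $(m,\delta)$-clusterable, and let $R=\delta(\sqrt u+\sqrt{2\ell+10})$.*

1. *With probability $0.98$, at most $100m\exp(3(uR/\Delta)^{2/3})$ labels occur.*
2. *Keys $\mathbf k,\mathbf k'$ share a label with probability at most $\exp(-\frac u4\min(1,\|\mathbf k-\mathbf k'\|_2/\Delta))$.*
3. *If $u\ge2\ln m+5$ and $\Delta\ge R/\sqrt u$, then with probability $0.98$ any two keys sharing a label are within distance $17\Delta$.*

*Proof.* Choose one key in each cluster as its center. A standard Gaussian $\mathbf g\in\mathbb R^u$ satisfies $\Pr[\|\mathbf g\|_2>\sqrt u+x]\le e^{-x^2/2}$. So, except with probability $e^{-5}<0.01$, every projected key lies within $R$ of its projected center. Call this event $\mathcal E$. It depends only on $\mathbf A$.

(1) Over the random shift, the expected number of cells meeting a ball of radius $R$ is $\Delta^{-u}$ times the volume of the $R$-neighborhood of $[0,\Delta]^u$. For any $\theta>0$, this is at most

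$$\Delta^{-u}\int_{\mathbb R^u}e^{\theta^2(R^2-\mathrm{dist}(\mathbf x,[0,\Delta]^u)^2)}\,d\mathbf x=e^{\theta^2R^2}\Big(1+\frac{\sqrt\pi}{\theta\Delta}\Big)^u.$$

Choosing $\theta R=(uR/\Delta)^{1/3}$ bounds this by $\exp(3(uR/\Delta)^{2/3})$. On $\mathcal E$, sum over the clusters and apply Markov's inequality.

(2) The coordinates of the hash are independent. Each separates the two keys with probability $\mathbb E\min(1,|g|\,\|\mathbf k-\mathbf k'\|_2/\Delta)$, where $g$ is standard normal. Now use $\Pr[|g|\ge1]\ge1/4$.

(3) The chi-square lower tail gives $\Pr[\|\mathbf g\|_2\le\sqrt u/5]\le(\sqrt e/5)^u\le e^{-u}$. So, except with probability $m^2e^{-u}<0.01$, the projection multiplies every distance between centers by at least $\sqrt u/5$. On $\mathcal E$, keys sharing a label have projected centers within $\Delta\sqrt u+2R\le3\Delta\sqrt u$. Their centers are then within $15\Delta$, and the keys are within $15\Delta+2\delta\le17\Delta$. ∎

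An *$(\ell,\tau)$-normalizer* is a sketch with the following property. On any set of at most $e^\ell$ tokens with $(m,\delta)$-clusterable keys, and for any query of norm at most $r$, it estimates $Z$ within a factor $e^{\pm\tau}$ with probability $0.9$. The median of $O(\log n)$ independent copies fails with probability at most $n^{-2}$.

**Lemma 7 (One layer).** *For $\ell\ge1$ and $0<\tau\le1$, there is an $(\ell,\tau)$-normalizer with $\tilde O(md\tau^{-2})\exp(O(\rho^{2/3}\ell^{1/3}))$ bits.*

*Proof.* Take $u=\lceil4\ell\rceil$ and $\Delta=u/(4r)$. Then $uR/\Delta=O(\rho\sqrt\ell)$, so Lemma 6(1) gives the label bound $B=m\exp(O(\rho^{2/3}\ell^{1/3}))$. Use $\mathrm{Stratify}(\lambda,B,T,\mathrm{Exact}(4T))$ with $T=\lceil C\tau^{-2}\ln n\rceil$.

Since $a_j/a_i\ge e^{-r\|\mathbf k_i-\mathbf k_j\|_2}$, Lemma 6(2) gives

$$\mathbb E\,N_{\lambda(i)}\le\sum_j\big(e^{-r\|\mathbf k_i-\mathbf k_j\|_2}+e^{-\ell}\big)\le\frac Z{a_i}+1\le\frac{2Z}{a_i}.$$

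By (5), the sampled sum has mean squared error at most $2Z^2/T$. It is therefore within $e^{\pm\tau}$ of $Z$ with probability $0.99$. By Lemmas 4, 5 and 6(1), the sketch computes this sum except with probability $0.02+O(1/n)$. ∎

When $\ell\gg\log^3m$, it is cheaper first to reduce the number of tokens.

**Lemma 8 (Shortening the context).** *Let $\ell\ge\ln m$ and $0<\eta,\tau\le1$, and put*

$$\ell'=C\Big(\rho\,\eta^{-3/2}\sqrt{\ell/\ln m}+\ln(1/\tau)+\ln\ln n\Big).$$

*An $(\ell',\tau')$-normalizer with $s$ bits yields an $(\ell,\tau+\tau')$-normalizer with $\tilde O(m^{1+6\eta}s)$ bits.*

*Proof.* Take $u=\lceil2\ln m\rceil+5$ and $\Delta=R\eta^{-3/2}/\sqrt u$. By Lemma 6, with probability $0.96$ there are at most $B=100me^{3\eta u}=O(m^{1+6\eta})$ labels, and each label class has diameter at most $17\Delta$. Fix such a labeling. It satisfies $a_iN_{\lambda(i)}\le e^{17r\Delta}Z$ for every $i$.

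Use Stratify with $T=\lceil400\tau^{-2}e^{17r\Delta}\ln n\rceil$. Let $\mathcal A$ be the given normalizer, amplified to failure probability $n^{-2}$. By (5), the sampled sum has mean squared error at most $e^{17r\Delta}Z^2/T$. So it is within $e^{\pm\tau}$ of $Z$ with probability $0.99$.

Each $\mathcal S_c$ has $(m,\delta)$-clusterable keys. We have $r\Delta=O(\rho\eta^{-3/2}\sqrt{\ell/\ln m})$, so $4T\le e^{\ell'}$. Hence, except with probability $O(1/n)$, the dictionary succeeds and $\mathcal A$ estimates every sum $\sum_{i\in\mathcal S_c}a_i$ within $e^{\pm\tau'}$. These sums are nonnegative, so the final estimate is within $e^{\pm(\tau+\tau')}$ of $Z$. The memory bound follows from Lemma 4. ∎

### 3.3 Additive Attention: Main Theorem

Put $\Lambda=\rho^{2/3}(\ln n)^{1/3}$.

**Theorem 2 (Memory and correctness of Algorithm 1).** *There are additive caches satisfying (1) with the following memory.*

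1. *For all parameters, $\tilde O\big(d\varepsilon^{-2}(me^{O(\Lambda)}+d)\big)$ bits suffice.*
2. *Fix $\rho$, $\varepsilon$ and $\gamma>1$. Let $m\to\infty$, with $n=\lceil\exp((\ln m)^\gamma)\rceil$ and $d=m^{o(1)}$. Then $m^{t+o(1)}$ bits suffice, where $t=\lfloor\log_2(\gamma+1)\rfloor$.*

*Proof.* For the numerator, label a token by $\lfloor\log_2\|\mathbf v_i\|_2\rfloor$, with a separate label for zero values. There are $O(\log n)$ labels, and

$$N_{\lambda(i)}\|\mathbf v_i\|_2^2\le4\|\mathbf V\|_F^2\le4d\|\mathbf V\|_{op}^2.$$

Use Stratify with $T=\lceil Cd\varepsilon^{-2}\ln n\rceil$ and $\mathcal A=\mathrm{Exact}(4T)$. This takes $\tilde O(d^2\varepsilon^{-2})$ bits. By (5) with $\mathbf x_i=a_i\mathbf v_i$, the error is at most $\frac\varepsilon3\|\mathbf a\|_2\|\mathbf V\|_{op}$ with probability $0.995$.

Divide by the estimate of an amplified $(\ln n,\varepsilon/3)$-normalizer. Since $\|\mathbf a^\top\mathbf V\|_2\le\|\mathbf a\|_2\|\mathbf V\|_{op}$, with probability $0.99$ the error of the ratio is at most

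$$\Big(\frac\varepsilon3e^{\varepsilon/3}+e^{\varepsilon/3}-1\Big)\frac{\|\mathbf a\|_2}Z\|\mathbf V\|_{op}\le\varepsilon\,\|\mathrm{softmax}(\mathbf K\mathbf q)\|_2\|\mathbf V\|_{op}.$$

**Memory of the normalizer.** Lemma 7 proves the first statement.

For the second, apply Lemma 8 a total of $t-1$ times, with $\eta=1/\ln\ln m$ and $\tau=\varepsilon/(3t)$, starting from $\ell_0=\ln n$. The successive parameters are

$$\ell_j=(\ln m)^{\gamma_j+o(1)},\qquad\text{where }\gamma_j+1=\frac{\gamma+1}{2^j}.$$

For $j\le t-2$ we have $\gamma_j\ge3$, so the lemma applies. Each application multiplies the memory by $m^{1+o(1)}$. Finally $\gamma_{t-1}<3$, so $\ell_{t-1}^{1/3}=o(\ln m)$. Lemma 7 then supplies the innermost normalizer with $m^{1+o(1)}$ bits. ∎

We now choose the parameters in Theorem 1 to match these two bounds. The first needs only one round of stretching.

**Corollary 1.** *Fix $\zeta>0$. Suppose $e^\Lambda\le m\le n^{1-\zeta}$ and $d\ge\log_2n$. Then the optimal memory $s$, for additive caches and for editable caches, satisfies*

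$$m\,e^{\Omega(\Lambda)}\le s\le m\,e^{O(\Lambda)}\,\mathrm{poly}(d,1/\varepsilon,\log n).$$

*The constant in $\Omega$ depends only on $\zeta$. The lower bound uses histories of length $n^{O(\log\log n)}$.*

*Proof.* The upper bound is Theorem 2(1). In Theorem 1, take $t=2$ and $P=\lfloor e^{c\Lambda}\rfloor$ for a small constant $c\le1/2$. For large $n$ we have $P\ge2$, $4P\le m$ and $b\le17c\Lambda$. Since $\Lambda\le\ln n$ and $\Lambda^3=\rho^2\ln n$,

$$D=2b\beta^2=O(b+b^3/\rho^2)=O(c\ln n).$$

For $c$ small enough in terms of $\zeta$, this gives $2^{6D}\le n^\zeta$. Theorem 1 then yields $s\ge mP/24$, and $D^D=n^{O(\log\log n)}$. ∎

**Corollary 2.** *Fix $\rho\ge1$, $0<\varepsilon\le1/5$ and $\gamma>1$, where $\gamma+1$ is not a power of two. Let $m\to\infty$, with $n=\lceil\exp((\ln m)^\gamma)\rceil$ and $\log_2n\le d\le m^{o(1)}$. Then the optimal memory, for additive caches and for editable caches, is*

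$$m^{\lfloor\log_2(\gamma+1)\rfloor\pm o(1)}.$$

*The lower bound uses histories of length $n+o(n)$.*

*Proof.* The upper bound is Theorem 2(2). In Theorem 1, take $t=\lfloor\log_2(\gamma+1)\rfloor$ and $P=\lfloor m/(2t)\rfloor$. Both $b$ and $\beta$ are $O(\ln m)$, so $D=O((\ln m)^{2^t-1})$. Since $2^t-1<\gamma$, both $m2^{6D}$ and $mD^D$ are $n^{o(1)}$. Theorem 1 gives $s=\Omega(m^t)$. ∎

## 4 Conclusion

SubGen's memory bound cannot be kept when its cache is made additive or editable. With many clusters, the factor $e^{2\delta r}$ must be replaced by $\exp(\Theta((\delta r)^{2/3}\log^{1/3}n))$. On longer contexts, the linear dependence on $m$ must be replaced by an arbitrarily high power. In both regimes AddGen attains the lower bound, up to the constant in $\Theta$ and a factor $m^{o(1)}$ respectively.

These results are asymptotic, and our constants are too large to constrain current context lengths. They do not cover recurrences with input-dependent gates, or editable caches whose live keys are promised to be clusterable after every operation. Whether either model can match SubGen is left open.
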